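# RSG-IMC: A Sample-Optimal Stochastic Gradient Algorithm for Low-Rank Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive matrix completion (IMC) recovers a large rank-$r$ matrix from a few entries with the help of $n$ known row and column features. Existing guarantees pay for the condition number, for extra powers of $r$ or $n$, or for a product of two logarithms. To remove these losses, we propose a recycled stochastic gradient algorithm called RSG-IMC. We prove that, with probability $1-\delta$, it converges linearly to the unknown matrix from $O(\mu_0\mu_1 rn\log(n/\delta))$ random entries, where $\mu_0$ and $\mu_1$ are the incoherence parameters of the matrix and of the features. This number does not depend on the condition number, the target accuracy or the size of the matrix. The algorithm runs in polynomial time and needs no initial solution. A matching lower bound shows that its sample complexity is optimal up to an absolute constant.

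## 1 Introduction

In recommendation and multi-label learning, the rows and columns of a partially observed matrix often come with features. IMC (Jain and Dhillon, 2013; Xu et al., 2013) uses them to replace the ambient dimension $d$ by the feature dimension $n$ in the sample complexity. The sharpest convex guarantee we know is Theorem 2 of Chen (2015), which needs $O(\mu_0\mu_1rn\log(\mu_1n)\log d)$ entries.

Nonconvex methods have cheaper iterations, but their sample bounds lose polynomial factors. Building on Zhang et al. (2018), Yu et al. (2022) state local linear convergence of LRSVRG-IMC from $O(\max\{\mu_1n,\mu_0r\kappa\}\mu_0r^2\kappa^2\log n\log d)$ entries, where $\kappa$ is the condition number. Zilber and Nadler (2022) avoid $\kappa$ at a cost quadratic in $n$. Yang and Ma (2026) need $O(\kappa^2\mu_0^2\mu_1r^2n\log d)$ entries.

Without features, the optimal order $\mu_0rd\log d$ was recently reached by nuclear norm minimization (Hariri, 2026a; Yan et al., 2026) and by a nonconvex method (Hariri, 2026b). These results do not cover the inductive regime, where most rows may contain no observation.

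In this paper, we determine the sample complexity of exact IMC. We make three contributions. (1) We design RSG-IMC, which converges from the zero matrix, at a rate given by an absolute constant, using $O(\mu_0\mu_1rn\log(n/\delta))$ entries (Theorem 1). (2) We show that a fresh batch of $O(\mu_0\mu_1rn)$ entries, with no logarithmic factor, halves the root mean squared error of any estimate, down to any prescribed tolerance (Theorem 2). The main tool is a dimension-free inequality for random signed sums of rank-one matrices. (3) We prove that no estimator can improve the order of the bound in (1) (Theorem 3).

## 2 Stochastic-Gradient-Based Approach

### 2.1 Notations

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The largest row norm is $\|\cdot\|_{2,\infty}$, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a linear map on matrices. We put $d=\max\{d_1,d_2\}\ge2$ and $n=\max\{n_1,n_2\}$. The letter $C$ denotes absolute constants. All projectors are orthogonal. Given projectors $P_1,P_2$, we write $Q_l=I-P_l$ and
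$$\mathcal P(H)=H-Q_1HQ_2=P_1H+Q_1HP_2 .$$

### 2.2 Problem Setup

The known feature matrices $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have orthonormal columns. The unknown matrix is $L^*=X_LM^*X_R^T$, where $M^*$ has rank $r\geq1$ and compact SVD $\bar U\Sigma\bar V^T$. Each entry of $L^*$ is observed independently with probability $p$, and $\Omega$ is the set of observed positions. We make the same two assumptions as Zhang et al. (2018) and Yu et al. (2022).

*Property 1 ($\mu_0$-incoherence).* $\|X_L\bar U\|_{2,\infty}^2\le\mu_0r/d_1$ and $\|X_R\bar V\|_{2,\infty}^2\le\mu_0r/d_2$.

*Property 2 ($\mu_1$-incoherence).* $\|X_L\|_{2,\infty}^2\le\mu_1n_1/d_1$ and $\|X_R\|_{2,\infty}^2\le\mu_1n_2/d_2$.

For $l=1,2$, set $a_l=\mu_1n_l$ and $b_l=\min\{\mu_0r,a_l\}$. Define
$$\nu=a_1b_2+a_2b_1\le2\min\{\mu_0\mu_1rn,\ \mu_1^2n_1n_2\},\qquad \omega=\max_l a_l/b_l=\max\Big\{1,\frac{\mu_1n}{\mu_0r}\Big\}.$$
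Let $x_i^T$ and $y_j^T$ be the rows of $\sqrt{d_1}X_L$ and $\sqrt{d_2}X_R$, so that observing position $(i,j)$ reveals $x_i^TM^*y_j$. Let $\Pi_1=\bar U\bar U^T$ and $\Pi_2=\bar V\bar V^T$, and let $\mathcal P_*$ be the map $\mathcal P$ for this pair. The two properties give
$$\|x_i\|^2\le a_1,\quad\|y_j\|^2\le a_2,\quad\|\Pi_1x_i\|^2\le b_1,\quad\|\Pi_2y_j\|^2\le b_2.\tag{1}$$

We need two definitions.

**Definition 1.** A *batch* $B$ is a list of independent pairs $(x,y)=(x_i,y_j)$, with $(i,j)$ uniform on $[d_1]\times[d_2]$. We write
$$\mathcal R_B(H)=\frac1{|B|}\sum_{(x,y)\in B}(x^THy)\,xy^T,\qquad\|H\|_B^2=\langle H,\mathcal R_B(H)\rangle .$$

Since $\mathbb Exx^T=I$ and $\mathbb Eyy^T=I$, the mean of $\mathcal R_B$ is the identity map $\mathcal I$. For any $M$, the loss $\frac12\|M-M^*\|_B^2$ and its gradient $\mathcal R_B(M-M^*)$ can be computed from the entries observed in $B$.

**Definition 2.** For probability vectors $q$ on $[d_1]$ and $q'$ on $[d_2]$, let $D_q=\sum_iq_ix_ix_i^T$ and $D'_{q'}=\sum_jq'_jy_jy_j^T$. Define
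$$h_1(H)=\max_q\|D_q^{1/2}H\|_*,\qquad h_2(H)=\max_{q'}\|H(D'_{q'})^{1/2}\|_*,\qquad h=\sqrt{a_2}\,h_1+\sqrt{a_1}\,h_2 .$$
The dual of the norm $h$ is $h^\circ(G)=\max_{h(H)\le1}\langle G,H\rangle$.

The norms $h_l$ are one-sided, feature-based relatives of the local max norms of Foygel et al. (2012). The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ gives $h(H)\le2\sqrt{a_1a_2}\|H\|_F$. Together with $\|G\|_F^2\le h(G)h^\circ(G)$, this yields
$$\|G\|_F\le2\sqrt{a_1a_2}\,h^\circ(G).\tag{2}$$

## 3 RSG-IMC Algorithm

Let $\delta\in(0,1/2]$ be the allowed failure probability, and let $\theta\in(0,1)$ be a small absolute constant fixed in Appendix A.3. Set
$$\zeta=\frac{\delta}{1000n^2},\quad T=\Big\lceil4\log_2\frac1\zeta\Big\rceil,\quad m=\lceil\theta^{-4}\nu\rceil,\quad\gamma=\frac{\nu}{2a_1a_2}\in[\omega^{-1},1],\quad K=\Big\lceil\frac1\gamma\log\frac1\theta\Big\rceil .$$
We use one batch $B_0$ of size $\lceil192\,\nu\log(1/\zeta)\rceil$ and $T$ batches $B_1,\dots,B_T$ of size $m$. Their total size is $N=O(\nu\log(n/\delta))$.

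The batches are drawn once from $\Omega$. If $p<1$, give each position in $\Omega$ an independent Poisson multiplicity with parameter $-\log(1-p)$, conditioned to be positive. Shuffle the resulting list and keep its first $N$ items. If $p=1$, draw the $N$ positions directly.

Algorithm 1 makes one pass over the small batches. It calls two deterministic subroutines, given in Appendix A.5. The first, Proj, finds incoherent projectors that nearly preserve its input. The second, Sub, finds an approximate subgradient of $h$. The map $\mathrm{clip}_\rho$ is the projection onto the Frobenius ball of radius $\rho$.

**Algorithm 1** Pass

**Input:** starting point $M^0$; tolerance $\eta>0$; batches $B_1,\dots,B_T$.

For $t=1,\dots,T$:

1. Set $(P_1,P_2)=\mathrm{Proj}(M^{t-1},\eta)$ and $M'=P_1M^{t-1}P_2$.
2. Set $Z=\mathcal R_{B_t}(M^*-M')$, $\hat e=\|M^*-M'\|_{B_t}$, $\lambda=\theta\hat e/\sqrt\nu$ and $H_0=0$.
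3. For $k=0,\dots,K-1$, set $H_{k+1}=H_k-\gamma\big(H_k-Q_1ZQ_2+\lambda\,\mathrm{Sub}(H_k)\big)$.
4. Set $M^t=M'+\mathrm{clip}_{2\hat e}(\mathcal PZ+H_K)$.

**Output:** $M^T$.

The part $\mathcal PZ$ of the stochastic gradient has small variance and is used as it is. The remaining part is denoised in step 3.

Reducing the error with fresh batches is a familiar strategy (Gross, 2011; Jain and Netrapalli, 2015; Cai et al., 2026). On its own, it needs more samples as the accuracy increases. Algorithm 2 therefore recycles the batches.

**Algorithm 2** RSG-IMC

**Input:** batches $B_0,\dots,B_T$ with their observed values; the features; the parameters above.

Set $M_0=0$ and $\beta_s=2\zeta^s\|M^*\|_{B_0}$. For each epoch $s=0,1,2,\dots$:

1. Let $P_1,P_2$ project onto the left and right singular vectors of $M_s$ whose singular values exceed $\beta_s/\zeta^2$.
2. Set $A_0=\mathcal PM_s$ and $A_{k+1}=A_k-\mathcal P\mathcal R_{B_0}(A_k-M^*)$ for $k=0,\dots,T-1$.
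3. If $\|A_T-M^*\|_{B_0}\le\zeta\beta_s/4$, set $M_{s+1}=A_T$.
4. Otherwise, set $M_{s+1}=\mathrm{Pass}\big(M_s+(\beta_s/\zeta)\Xi_s,\ \zeta^2\beta_s\big)$, where $\Xi_s$ is a new matrix of independent standard Gaussians.

**Output:** the estimates $L_s=X_LM_sX_R^T$.

The Gaussian perturbation hides the dependence of $M_s$ on the data, so the old batches behave like fresh ones. This idea comes from adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). The perturbation inflates the error by a power of $n/\delta$, and one pass gains a larger power.

Steps 1 and 2 form an inexact Gauss–Newton step, related to that of Zilber and Nadler (2022). They succeed whenever no singular value of $M^*$ is near $\beta_s$. As a result, step 4 is needed only finitely often, and one event of high probability covers all epochs. The theorems and their proofs are in the appendix.

## 4 Evaluation

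Our evaluation is theoretical, and we report no numerical experiments. Table 1 compares guarantees in the noiseless setting.

**Table 1.** Sample complexity of IMC, up to absolute constants.

| Result | Method | Number of entries |
|---|---|---|
| Chen (2015) | nuclear norm | $\mu_0\mu_1rn\log(\mu_1n)\log d$ |
| Zhang et al. (2018); Yu et al. (2022) | gradient descent; SVRG | $\max\{\mu_1n,\mu_0r\kappa\}\mu_0r^2\kappa^2\log n\log d$ |
| Zilber and Nadler (2022) | Gauss–Newton | $\mu_1^2n_1n_2\log d$ |
| Yang and Ma (2026) | projected gradient | $\kappa^2\mu_0^2\mu_1r^2n\log d$ |
| **Theorem 1** | RSG-IMC | $\min\{\mu_0\mu_1rn,\mu_1^2n_1n_2\}\log(n/\delta)$ |
| **Theorem 3** (lower bound) | any | $\mu_0\mu_1rn\log(n/\delta)$, for $n_1=n_2$ and $\mu_0r\le\mu_1n$ |

The earlier results have failure probability polynomially small in $d$. At that confidence, our bound is $O(\nu\log d)$, which is at most a constant times each of them. It saves a factor of at least $r\kappa^2\log n$ over Yu et al., $\mu_0r\kappa^2$ over Yang and Ma, and $\log(\mu_1n)$ over Chen. At confidence $1-n^{-10}$, the ambient dimension disappears.

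The gain is in the number of samples and gradient steps. Our constants are large, and a step of Algorithm 1 costs more than a factorized gradient step (Remark 1). Without features, the method of Hariri (2026b) reaches the same sample order with a better bound on the time to moderate accuracy. Unlike Yang and Ma, we do not treat noise.

## 5 Conclusions

We have shown that exact IMC has sample complexity $\Theta(\mu_0\mu_1rn\log(n/\delta))$ in the range of Theorem 3. A polynomial-time, linearly convergent algorithm attains this order for every condition number. Whether factorized methods such as LRSVRG-IMC attain it is not settled here.

# Appendix of RSG-IMC

## Analysis of RSG-IMC

*Theorem 1 (RSG-IMC).* There is an absolute constant $C$ with the following property. Suppose Properties 1 and 2 hold, $\delta\in(0,1/2]$, and
$$p\ge\min\Big\{1,\ \frac{C\,\nu\log(n/\delta)}{d_1d_2}\Big\},\qquad\text{where }\nu\le2\mu_0\mu_1rn .$$
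Then, with probability at least $1-\delta$, the estimates of Algorithm 2 satisfy
$$\|L_s-L^*\|_F\le3\,\zeta^s\,\|L^*\|_F\qquad\text{for all }s\ge0,$$
and Algorithm 1 is called at most $9r$ times in the entire run.

An epoch evaluates at most $2T=O(\log(1/\zeta))$ batch gradients. Thus the error bound decreases, on average, by an absolute constant factor per gradient evaluation. The proof rests on the following guarantee for Algorithm 1.

*Theorem 2 (One pass).* Suppose Properties 1 and 2 hold. Fix $\eta>0$, and let $M^0$ be independent of $B_1,\dots,B_T$, where $T$ may be any positive integer. Then the iterates of Algorithm 1 satisfy
$$\mathbb E\|M^t-M^*\|_F^2\le4^{-t}\,\mathbb E\|M^0-M^*\|_F^2+\eta^2/3\qquad(0\le t\le T).$$

With $M^0=0$ and $\eta\le\epsilon\|M^*\|_F$, this gives relative root mean squared error $\epsilon\in(0,1)$ from $O(\mu_0\mu_1rn\log(2/\epsilon))$ samples. No logarithm of a dimension appears. For exact recovery, the next theorem shows that every factor in Theorem 1 is needed.

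*Theorem 3 (Lower bound).* Let $d_1=d_2=d$, $n_1=n_2=n\ge2r$, $\mu_0,\mu_1\ge3$, $\mu_0r\le\mu_1n\le d$ and $0<\delta\le1/8$. There are features satisfying Property 2 for which the following holds. If an estimator recovers each rank-$r$ matrix $L^*=X_LM^*X_R^T$ with Property 1 and $\kappa=1$ exactly, with probability at least $1-\delta$, then
$$p\ge\min\Big\{\frac12,\ \frac{\mu_0\mu_1rn\log(n/\delta)}{32\,d^2}\Big\}.$$

*Remark 1 (Computational complexity).* We count exact real operations after the batches are drawn, and charge $O(n^3)$ for an eigendecomposition or SVD of order $n$. Let $\Lambda=\log(1/\zeta)$, and consider the success event constructed in A.1.

By Weyl's inequality, the projectors in Algorithm 2 have rank at most $r$. In factored form, its steps 1–3 therefore cost $O(\nu nr\Lambda^2)$ per epoch. The dense SVD that follows a call of Algorithm 1 is charged to that call. Within a call, all errors are at most $\zeta^{-5}\eta$. By Lemmas 4 and 5 below, the call costs $O(\nu n^2\Lambda+\omega dn^2\Lambda^2\log d)$. Relative error $\epsilon$ is thus reached in
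$$O\big(\nu nr\Lambda(\Lambda+\log(1/\epsilon))\big)+O\big(r\nu n^2\Lambda+r\omega dn^2\Lambda^2\log d\big)$$
operations. Neither term depends on $\kappa$, and the second does not depend on $\epsilon$.

## A Detailed Proofs

### A.1 Proof of Theorem 1

We use Theorem 2 and two lemmas, which are proved in A.2. Write $\mathcal R=\mathcal R_{B_0}$.

**Lemma 1 (Reference batch).** With probability at least $1-3n^2\zeta$,
$$\|\mathcal P_*(\mathcal R-\mathcal I)\mathcal P_*\|\le1/8\quad\text{and}\quad\|\mathcal R\|\le1/\zeta.\tag{3}$$

Call epoch $s$ *critical* if $M^*$ has a singular value in $[\zeta^4\beta_s,\zeta^{-4}\beta_s]$.

**Lemma 2 (Local step).** Suppose (3) holds and $\|M_s-M^*\|_F\le\beta_s$.

(i) If the test in step 3 of Algorithm 2 passes, then $\|A_T-M^*\|_F\le\beta_{s+1}$.

(ii) If epoch $s$ is not critical, then the test passes.

*Proof (Proof of Theorem 1).* We first check the batches when $p<1$. The multiplicities of all $d_1d_2$ positions, counting zero outside $\Omega$, are independent Poisson variables with mean $-\log(1-p)\ge p$. Given its length, the shuffled list therefore consists of independent uniform positions. Choose $C$ so that $pd_1d_2\ge2N$. The list is then shorter than $N$ with probability at most $e^{-N/4}\le\zeta$. From now on we may assume that $B_0,\dots,B_T$ are independent batches.

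Condition on a batch $B_0$ satisfying (3). This fixes the numbers $\beta_s$ and the set of critical epochs. Each nonzero singular value makes at most 9 epochs critical, so there are at most $9r$ critical epochs. Since $\mathcal P_*M^*=M^*$, (3) also gives $\|M^*\|_F\le\beta_0\le3\|M^*\|_F$.

Fix $s$ and write $\beta=\beta_s$. Call a run of Algorithm 1 with tolerance $\zeta^2\beta$ *bad* if
$$\|M^T-M^*\|_F>\zeta\beta\quad\text{or}\quad\max_{0\le t\le T}\|M^t-M^*\|_F>\zeta^{-3}\beta .$$
The second condition is used only for Remark 1. We regard $\Xi_s$ as drawn whether or not it is used.

Consider first the ideal starting point $M^*+(\beta/\zeta)\Xi_s$. It is independent of $B_1,\dots,B_T$, and its mean squared error is $n_1n_2\beta^2/\zeta^2\le\zeta^{-3}\beta^2$. Since $4^{-T}\le\zeta^8$, Theorem 2 gives
$$\mathbb E\|M^T-M^*\|_F^2\le\zeta^4\beta^2,\qquad\sum_{t=0}^T\mathbb E\|M^t-M^*\|_F^2\le2\zeta^{-3}\beta^2 .$$
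By Markov's inequality, the ideal run is bad with probability at most $\zeta^2+2\zeta^3\le\zeta/2$.

Next, condition also on $B_1,\dots,B_T$ and $\Xi_0,\dots,\Xi_{s-1}$. This fixes $M_s$ and the set of starting points that lead to a bad run. The actual and ideal starting points are Gaussian with covariance $(\beta/\zeta)^2I$ and means $M_s$ and $M^*$. If $\|M_s-M^*\|_F\le\beta$, Pinsker's inequality bounds their total variation distance by $\zeta/2$. Averaging over the extra conditioning gives
$$\Pr\big(\|M_s-M^*\|_F\le\beta\text{ and the run from }M_s+(\beta/\zeta)\Xi_s\text{ is bad}\ \big|\ B_0\big)\le\zeta.\tag{4}$$

Exclude the events in (4) for all critical $s$. We show by induction that $\|M_s-M^*\|_F\le\beta_s$ for all $s$. This holds for $s=0$. If the test passes in epoch $s$, Lemma 2(i) gives the next bound. If it fails, then $s$ is critical by Lemma 2(ii). The run in step 4 is then not bad, which again gives the next bound.

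The total failure probability is at most $\zeta+3n^2\zeta+9r\zeta\le\delta$. Since $\|L_s-L^*\|_F=\|M_s-M^*\|_F$ and $\|L^*\|_F=\|M^*\|_F$, the theorem follows. ∎

### A.2 Proofs of Lemmas 1 and 2

*Proof (Proof of Lemma 1).* The first bound is the usual tangent-space estimate (Candès and Recht, 2009). We use the matrix Chernoff inequality (Tropp, 2012): if independent positive semidefinite matrices of order $k$ have norm at most $R$, and their sum $Y$ has mean $I$, then $\Pr(\|Y-I\|_2>u)\le2ke^{-u^2/(3R)}$ for $0<u\le1$.

By (1), $\|\mathcal P_*(xy^T)\|_F^2\le\nu$. Apply the inequality on the range of $\mathcal P_*$, with $k\le n^2$, $R=\nu/|B_0|$ and $u=1/8$. The failure probability is at most $2n^2\zeta$.

For the second bound, $\|\mathcal R\|\le\operatorname{tr}\mathcal R$ and $\mathbb E\operatorname{tr}\mathcal R=n_1n_2$. By Markov's inequality, it fails with probability at most $n^2\zeta$. ∎

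*Proof (Proof of Lemma 2).* Write $\beta=\beta_s$ and $\mathcal P_*^\perp=\mathcal I-\mathcal P_*$. By the choice of $P_1$, we have $P_1=M_sF$ for a matrix $F$ with $\|F\|_2\le\zeta^2/\beta$. Hence
$$\|(I-\Pi_1)P_1\|_2=\|(I-\Pi_1)(M_s-M^*)F\|_2\le\zeta^2,$$
and likewise $\|P_2(I-\Pi_2)\|_2\le\zeta^2$. It follows that
$$\|\mathcal P_*^\perp H\|_F\le2\zeta^2\|H\|_F\qquad\text{whenever }H=\mathcal PH.\tag{5}$$

(i) Let $\Delta=A_T-M^*$. Since $A_0=P_1M_s$,
$$\|\mathcal P_*^\perp A_0\|_F=\|(I-\Pi_1)P_1(M_s-M^*)(I-\Pi_2)\|_F\le\zeta^2\beta .$$
Also, $A_T-A_0=\mathcal P(A_T-M_s)$ has Frobenius norm at most $\|\Delta\|_F+\beta$. So (5) gives $\|\mathcal P_*^\perp\Delta\|_F\le\zeta^2(2\|\Delta\|_F+3\beta)$. By (3),
$$\|\mathcal P_*\Delta\|_F\le2\|\mathcal P_*\Delta\|_{B_0}\le2\|\Delta\|_{B_0}+2\zeta^{-1/2}\|\mathcal P_*^\perp\Delta\|_F .$$
If the test passes, we obtain $\|\Delta\|_F\le\zeta\beta/2+3\zeta^{3/2}(2\|\Delta\|_F+3\beta)$. Since $\zeta\le10^{-3}$, this implies $\|\Delta\|_F\le\zeta\beta$.

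(ii) Split the SVD as $M^*=M_++M_-$, where $M_+$ contains the singular values above $\zeta^{-4}\beta$ and $M_-$ those below $\zeta^4\beta$. Then $\|M_-\|_F\le\sqrt r\zeta^4\beta$ and $\|M_s-M_+\|_F\le2\beta$.

By Weyl's inequality, $P_1$ and $P_2$ have the same rank as $M_+$. The Eckart–Young theorem gives $\|Q_1M_s\|_F\le2\beta$, so $\|Q_1M_+\|_F\le4\beta$. Similarly, $\|M_+Q_2\|_F\le4\beta$. Let $W=Q_1M^*Q_2$. Using the pseudoinverse identity $M_+=M_+M_+^\dagger M_+$ and $\|M_+^\dagger\|_2\le\zeta^4/\beta$, we get
$$\|W\|_F\le(16+\sqrt r)\zeta^4\beta\le\zeta^3\beta/4 .$$

For $H=\mathcal PH$, split $H=\mathcal P_*H+\mathcal P_*^\perp H$. Then (3) and (5) give $|\langle H,(\mathcal R-\mathcal I)H\rangle|\le(1/8+4\zeta)\|H\|_F^2$. Hence $\|\mathcal P-\mathcal{PRP}\|\le1/4$. The iteration reads
$$A_{k+1}-\mathcal PM^*=(\mathcal P-\mathcal{PRP})(A_k-\mathcal PM^*)+\mathcal{PR}W .$$
Therefore $\|\Delta\|_F\le4^{-T}\beta+(\frac4{3\zeta}+1)\|W\|_F\le\zeta^2\beta$. By (3), $\|\Delta\|_{B_0}\le\zeta^{3/2}\beta\le\zeta\beta/4$, so the test passes. ∎

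### A.3 Proof of Theorem 2

We need three lemmas. Lemma 3 is the main probabilistic estimate and is proved in A.4. Lemmas 4 and 5 are proved in A.5.

**Lemma 3 (Gradient noise).** For every fixed matrix $E$ and a batch $B$ of size $m$,
$$\mathbb E\,h^\circ(\mathcal R_B(E)-E)\le184\,\|E\|_F/\sqrt m .$$

**Lemma 4 (Incoherent projectors).** Let $\bar e=\max\{\eta,\|M-M^*\|_F\}$. Then $\mathrm{Proj}(M,\eta)$ returns projectors such that, for all $i,j$,
$$\|P_1x_i\|^2\le9b_1,\quad\|P_2y_j\|^2\le9b_2,\quad\|Q_1M\|_F\le4\bar e,\quad\|MQ_2\|_F\le4\bar e .$$
It uses $O(\omega dn^2\log d\,\log(2\bar e/\eta))$ operations.

**Lemma 5 (Approximate subgradient).** The matrix $V=\mathrm{Sub}(H)$ satisfies $\langle V,H\rangle\ge h(H)$ and $h^\circ(V)\le\sqrt2$. It is computed in $O(dn^2\log d)$ operations.

*Proof (Proof of Theorem 2).* Condition on $M=M^{t-1}$, which is independent of $B_t$. By induction on $t$, it suffices to prove
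$$\mathbb E\|M^t-M^*\|_F^2\le\tfrac14\big(\|M-M^*\|_F^2+\eta^2\big).\tag{6}$$
Put
$$E=M^*-M',\qquad e=\|E\|_F,\qquad W=Q_1EQ_2,\qquad G=Z-E .$$
Lemma 4 gives $e\le9\bar e$. If $e=0$, then $\hat e=0$ and $M^t=M^*$, so assume $e>0$.

*Structure of the error.* Since $Q_1M'=0$ and $M'Q_2=0$, we have $Q_1E=Q_1M^*$ and $EQ_2=M^*Q_2$. In particular, $E=P_1E+Q_1E\Pi_2$. By (1) and Lemma 4,
$$(x_i^TEy_j)^2\le\big(3\sqrt{b_1a_2}+\sqrt{a_1b_2}\big)^2e^2\le10\nu e^2,\qquad\|\mathcal P(x_iy_j^T)\|_F^2\le9\nu.\tag{7}$$
Moreover, $W=(Q_1\Pi_1)(EQ_2)$ and $\|\Pi_1Q_1x_i\|\le\|\Pi_1x_i\|+\|P_1x_i\|\le4\sqrt{b_1}$. So, for every $q$,
$$\|D_q^{1/2}W\|_*\le\|D_q^{1/2}Q_1\Pi_1\|_F\,\|EQ_2\|_F\le4\sqrt{b_1}\,e .$$
The same argument gives $h_2(W)\le4\sqrt{b_2}\,e$. Hence
$$h(W)\le6\sqrt\nu\,e.\tag{8}$$

*A good event.* By (7), Lemma 3 and $m\ge\theta^{-4}\nu$,
$$\mathbb E(\hat e^2-e^2)^2\le10\theta^4e^4,\qquad\mathbb E\|\mathcal PG\|_F^2\le9\theta^4e^2,\qquad\mathbb Eh^\circ(G)\le184\theta^2e/\sqrt\nu .$$
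Let $\mathcal G$ be the event on which
$$|\hat e^2-e^2|\le e^2/2,\qquad\|\mathcal PG\|_F\le\theta e,\qquad h^\circ(G)\le\theta e/(2\sqrt\nu).$$
Markov's inequality gives $\Pr(\mathcal G^c)\le40\theta^4+9\theta^2+368\theta\le417\theta$.

*The inner loop.* On $\mathcal G$ we have $e/2\le\hat e\le2e$, and so $h^\circ(G)\le\lambda\le2\theta e/\sqrt\nu$. Let $\Delta_k=H_k-W$ and $\Psi_k=\lambda\,\mathrm{Sub}(H_k)-G$. Lemma 5 gives $\langle\Psi_k,H_k\rangle\ge0$ and $h^\circ(\Psi_k)\le3\lambda$. With (8) and (2), this yields
$$\langle\Psi_k,\Delta_k\rangle\ge-3\lambda h(W)\ge-36\theta e^2,\qquad\|\Psi_k\|_F^2\le36a_1a_2\lambda^2\le72\theta^2e^2/\gamma .$$
Since $Q_1ZQ_2=W+G-\mathcal PG$, the update becomes
$$\Delta_{k+1}=(1-\gamma)\Delta_k-\gamma(\Psi_k+\mathcal PG).$$
Expand the square and use $2|\langle\Delta_k,\mathcal PG\rangle|\le\|\Delta_k\|_F^2+\theta^2e^2$. We obtain
$$\|\Delta_{k+1}\|_F^2\le(1-\gamma)\|\Delta_k\|_F^2+\gamma\big(72\theta+\theta^2+144\theta^2+2\theta^2\big)e^2 .$$
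As $\|\Delta_0\|_F\le e$ and $(1-\gamma)^K\le\theta$, it follows that $\|\Delta_K\|_F^2\le220\theta e^2$.

*Conclusion.* We have $\mathcal PZ+H_K-E=\mathcal PG+\Delta_K$. On $\mathcal G$, the ball of radius $2\hat e$ contains $E$, so clipping does not increase the distance to $E$. Thus $\|M^t-M^*\|_F^2\le C\theta e^2$ on $\mathcal G$.

In all cases $\|M^t-M^*\|_F\le e+2\hat e$, and
$$\mathbb E\big[(e+2\hat e)^2\mathbf 1_{\mathcal G^c}\big]\le10e^2\Pr(\mathcal G^c)+8\,\mathbb E|\hat e^2-e^2|\le C\theta e^2 .$$
Since $e\le9\bar e$, we get $\mathbb E\|M^t-M^*\|_F^2\le C\theta\bar e^2$, with $C\geq 1$ independent of $\theta$. Fixing $\theta=1/(4C)$ proves (6). ∎

### A.4 Proof of Lemma 3

Lemma 3 follows by symmetrization from the next inequality, in which no dimension appears.

**Lemma 6 (Random signs).** Let $w_1,\dots,w_m$ be real vectors of norm at most 1. For a real symmetric matrix $A$ and $c\in\mathbb R^m$, define
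$$\Gamma(A)=\max_q\Big\|\Big(\sum_kq_kw_kw_k^T\Big)^{1/2}A\Big\|_*,\qquad\Phi(c)=\sup_{\Gamma(A)\le1}\sum_kc_k\,w_k^TAw_k,$$
where $q$ ranges over probability vectors on $[m]$. If $\xi_1,\dots,\xi_m$ are independent uniform signs, then
$$\mathbb E\,\Phi(\xi_1c_1,\dots,\xi_mc_m)\le92\|c\| .$$

The proof tracks resolvents under rank-one updates, as in the barrier arguments of Batson et al. (2012) and Srivastava and Vershynin (2013). Its quadratic matrix polynomial resembles the Bethe Hessian used by Saade et al. (2015). Christiano (2014) used a log-determinant potential to remove a logarithm in online learning. Here we run a resolvent martingale at every dyadic scale at once, and show that the failure probabilities of the scales are summable.

We use the matrix Fejér–Riesz theorem on the line (Rosenblum and Rovnyak, 1985, Chapter 6) in the following form. If a Hermitian matrix polynomial of degree at most 2 is positive semidefinite for all real $t$, then it equals $(F_0+tF_1)^{\mathsf H}(F_0+tF_1)$ for some complex matrices $F_0,F_1$. Here $\mathsf H$ denotes the conjugate transpose.

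*Proof (Proof of Lemma 6).* Taking $q$ to be a point mass shows that $|w_k^TAw_k|\le\|Aw_k\|\le\Gamma(A)$. So $\Phi$ is a seminorm with $\Phi(c)\le\sqrt m\|c\|$. For the given vectors, let $C_0\le\sqrt m$ be the smallest constant that can replace 92 for all $c$. Fix $c$ and put $D=\sum_kc_k^2w_kw_k^T$.

*Step 1: the process.* For each $t\in\mathbb D=\{\pm2^j:j\in\mathbb Z\}$, let $S_0^{(t)}=(I+256t^2D)^{-1}$. Process $k=1,\dots,m$ in order. *Accept* $k$ if, for every $t\in\mathbb D$,
$$w_k^TS^{(t)}_{k-1}w_k\le2\qquad\text{and}\qquad t^2\,w_k^TS^{(t)}_{k-1}DS^{(t)}_{k-1}w_k\le\tfrac14.\tag{9}$$
In that case set, for every $t$,
$$S^{(t)}_k=S^{(t)}_{k-1}+t\xi_kc_k\,S^{(t)}_{k-1}w_kw_k^TS^{(t)}_{k-1}.$$
Otherwise *reject* $k$ and set $S_k^{(t)}=S_{k-1}^{(t)}$ for every $t$. The decision about $k$ depends only on earlier signs. Hence each sequence $S^{(t)}_k$ is a martingale on a finite probability space. We drop the superscript when $t$ is fixed.

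*Step 2: the accepted terms.* Let $Y=\sum_{k\text{ accepted}}\xi_kc_kw_kw_k^T$. Suppose $S_{k-1}\succ0$ and $k$ is accepted. Put $u=t\xi_kc_k$ and $\ell=w_k^TS_{k-1}w_k\le2$. Since $D\succeq c_k^2w_kw_k^T$, the second condition in (9) gives $|u|\ell\le1/2$. So $S_k\succ0$, and the Sherman–Morrison formula gives
$$S_k^{-1}=S_{k-1}^{-1}-\frac{u}{1+u\ell}\,w_kw_k^T\preceq S_{k-1}^{-1}-(u-4u^2)\,w_kw_k^T .$$
Summing over $k$ yields $0\prec S_m^{-1}\preceq I-tY+260t^2D$ for all $t\in\mathbb D$.

Every real $t\ne0$ equals $\alpha t'$ with $\alpha\in[1,2)$ and $t'\in\mathbb D$. Multiplying the inequality for $t'$ by $\alpha$ gives
$$2I-tY+260t^2D\succeq0\qquad\text{for all real }t.$$
The Fejér–Riesz theorem provides $F_0,F_1$ with $F_0^{\mathsf H}F_0=2I$, $F_1^{\mathsf H}F_1=260D$ and $Y=-F_0^{\mathsf H}F_1-F_1^{\mathsf H}F_0$. For every real symmetric $A$, it follows that
$$\langle Y,A\rangle\le2\|F_0\|_2\|F_1A\|_*=2\sqrt{520}\,\|D^{1/2}A\|_*\le46\,\|c\|\,\Gamma(A).\tag{10}$$

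*Step 3: each index is rejected with probability at most $1/4$.* Fix a vector $w$ with $\|w\|\le1$, and let $v_k^{(t)}=\mathbb E\,w^TS_kDS_kw$. The martingale property and Jensen's inequality give
$$\sum_kc_k^2\,\mathbb E(w^TS_{k-1}w_k)^2\le\sum_kc_k^2\,\mathbb E(w^TS_mw_k)^2=v_m^{(t)}.\tag{11}$$
When $S_kDS_k$ is expanded, the terms linear in $\xi_k$ have mean zero. Therefore
$$v_k^{(t)}-v_{k-1}^{(t)}=\mathbb E\Big[\mathbf 1_{\{k\text{ accepted}\}}\;t^2\big(w_k^TS_{k-1}DS_{k-1}w_k\big)\;c_k^2\,(w^TS_{k-1}w_k)^2\Big].$$
These increments are nonnegative. By (9) and (11), their sum is at most $v_m^{(t)}/4$. Hence $v_k^{(t)}\le v_m^{(t)}\le\frac43v_0^{(t)}$.

For $z>0$, we have
$$\sum_{j\in\mathbb Z}\frac{4^jz}{(1+4^jz)^2}\le\sum_{j\in\mathbb Z}\min\{4^jz,(4^jz)^{-1}\}\le\frac83 .$$
Apply this to the nonzero eigenvalues of $256D$, for both signs of $t$. Since $v_0^{(t)}=w^TD(I+256t^2D)^{-2}w$, we obtain
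$$\sum_{t\in\mathbb D}t^2v_m^{(t)}\le\frac43\cdot\frac2{256}\cdot\frac83=\frac1{36}.\tag{12}$$

We now bound the probability of violating each condition in (9). For each $k$, Markov's inequality gives
$$\Pr\big(t^2w^TS_kDS_kw>1/4\big)\le4t^2v_m^{(t)}.$$
Next, stop the martingale $w^TS_kw$ when it first exceeds 2. Its initial value is at most 1. If it has not stopped by time $k-1$ and $k$ is accepted, the Cauchy–Schwarz inequality gives $(w^TS_{k-1}w_k)^2\le4$. Its squared increment is then
$$t^2c_k^2(w^TS_{k-1}w_k)^4\le4t^2c_k^2(w^TS_{k-1}w_k)^2 .$$
By (11), the stopped martingale has variance at most $4t^2v_m^{(t)}$. Chebyshev's inequality gives
$$\Pr\big(\max_kw^TS_kw>2\big)\le4t^2v_m^{(t)}.$$
For a given index $k$, take $w=w_k$ and sum both bounds over $t$. By (12), $k$ is rejected with probability at most $8/36<1/4$.

*Step 4: the rejected terms.* Let $J$ be the set of rejected indices. Changing the sign of a rejected index changes none of the matrices $S_k^{(t)}$. So, for each fixed set $J_0$, the event $\{J=J_0\}$ depends only on the signs outside $J_0$. Given $J$, the signs in $J$ are therefore independent and uniform. By (10), the definition of $C_0$ and Step 3,
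$$\mathbb E\,\Phi(\xi_1c_1,\dots,\xi_mc_m)\le46\|c\|+C_0\,\mathbb E\Big(\sum_{k\in J}c_k^2\Big)^{1/2}\le\Big(46+\frac{C_0}2\Big)\|c\| .$$
This holds for every $c$. Hence $C_0\le46+C_0/2$, that is, $C_0\le92$. ∎

*Proof (Proof of Lemma 3).* Let $(x^k,y^k)$, $k\in[m]$, be the pairs in $B$, and let $c_k=(x^k)^TEy^k$. By symmetrization,
$$\mathbb E\,h^\circ(\mathcal R_B(E)-E)\le\frac2m\,\mathbb E\,h^\circ\Big(\sum_k\xi_kc_k\,x^k(y^k)^T\Big).\tag{13}$$
Condition on $B$. Given $H$, put
$$w_k=\begin{pmatrix}x^k/\sqrt{2a_1}\\y^k/\sqrt{2a_2}\end{pmatrix},\qquad A=\sqrt{a_1a_2}\begin{pmatrix}0&H\\H^T&0\end{pmatrix}.$$
Then $\|w_k\|\le1$ and $w_k^TAw_k=(x^k)^THy^k$. Also,
$$w_kw_k^T\preceq\operatorname{diag}\big(x^k(x^k)^T/a_1,\ y^k(y^k)^T/a_2\big).$$
The quantity $\|D^{1/2}A\|_*=\operatorname{tr}\big[(ADA)^{1/2}\big]$ is monotone in $D\succeq0$. Hence $\Gamma(A)\le\sqrt{a_2}\,h_1(H)+\sqrt{a_1}\,h_2(H)=h(H)$.

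The dual norm on the right of (13) is thus at most $\Phi(\xi_1c_1,\dots,\xi_mc_m)$. Lemma 6 and the bound $\mathbb E\|c\|\le\sqrt m\|E\|_F$ finish the proof. ∎

### A.5 Proofs of Lemmas 4 and 5

*Proof (Proof of Lemma 4).* We construct $P_1$; the construction of $P_2$ is the same with $M^T$, $y_j$, $a_2$ and $b_2$. We use multiplicative weights (Arora et al., 2012). Let $J=\lceil(a_1/b_1)\log d\rceil$. Try the values $\rho=\eta,2\eta,4\eta,\dots$ in turn.

For a given $\rho$, start with weights $\alpha_i=1$, $i\in[d_1]$. For $k=1,\dots,J$:

1. Let $q=\alpha/\sum_i\alpha_i$.
2. Let $\Theta_k$ project onto the positive eigenspace of $MM^T-(\rho^2/b_1)D_q$.
3. Multiply each $\alpha_i$ by $1+x_i^T\Theta_kx_i/a_1$.

Let $P_1$ project onto the eigenvectors of $\bar\Theta=J^{-1}\sum_k\Theta_k$ with eigenvalue at least $1/2$. Return $P_1$ if $\max_i\|P_1x_i\|^2\le9b_1$ and $\|Q_1M\|_F\le2\rho$. Otherwise move to the next $\rho$.

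We claim that this test passes whenever $\rho\ge\|M-M^*\|_F$. Among all projectors $\Theta$, the matrix $\Theta_k$ minimizes
$$\operatorname{tr}\big((I-\Theta)MM^T\big)+(\rho^2/b_1)\operatorname{tr}(\Theta D_q).$$
By (1), the value at $\Pi_1$ is at most $2\rho^2$. Hence $\operatorname{tr}((I-\Theta_k)MM^T)\le2\rho^2$ and $\operatorname{tr}(\Theta_kD_q)\le2b_1$.

The final total weight is therefore at most $d\exp(2Jb_1/a_1)$. Since $1+u\ge2^u$ on $[0,1]$, the final value of $\alpha_i$ is at least $2^{Jx_i^T\bar\Theta x_i/a_1}$. Comparing the two gives $x_i^T\bar\Theta x_i\le3b_1/\log2\le4.5\,b_1$. The claim now follows from $P_1\preceq2\bar\Theta$ and $Q_1\preceq2(I-\bar\Theta)$.

The search thus stops with $\rho\le2\bar e$, which gives the stated bounds. Each trial costs $O(Jdn^2)$ operations. ∎

*Proof (Proof of Lemma 5).* If $H=0$, return $0$. Otherwise we adapt the averaging argument of Cohen et al. (2019). Let $z_i=H^Tx_i$. Discard the indices with $z_i=0$, which does not change $h_1(H)$, and take all inverses on the span of the remaining $z_i$. Define
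$$S(q)=\Big(\sum_iq_iz_iz_i^T\Big)^{1/2},\qquad f(q)=\operatorname{tr}S(q)=\|D_q^{1/2}H\|_*,$$
and, for positive $q$, let $\ell_i(q)=z_i^TS(q)^{-1}z_i$. Note that $\sum_iq_i\ell_i(q)=f(q)$.

Start from the uniform vector $q^1$ and set $q_i^{k+1}=q_i^k\,\ell_i(q^k)/f(q^k)$. Let $\bar q$ be the average of $q^1,\dots,q^J$, where $J=\lceil\log_2d\rceil$. Since $q_i^1\ge1/d$ and $q_i^{J+1}\le1$,
$$\prod_{k=1}^J\frac{\ell_i(q^k)}{f(q^k)}\le d\le2^J .$$
The matrix square root is operator concave. So $f(q)$ and $1/\ell_i(q)=\min\{u^TS(q)u:u^Tz_i=1\}$ are positive concave functions of positive $q$, and $\log(\ell_i/f)$ is convex. Hence $\ell_i(\bar q)\le2f(\bar q)$ for all $i$.

For every probability vector $q$, the Cauchy–Schwarz inequality now gives
$$f(q)^2\le\operatorname{tr}\big(S(q)^2S(\bar q)^{-1}\big)\operatorname{tr}S(\bar q)=f(\bar q)\sum_iq_i\ell_i(\bar q)\le2f(\bar q)^2 .$$
Let $V_1=\sqrt2\,D_{\bar q}HS(\bar q)^{-1}$. Then $\langle V_1,H\rangle=\sqrt2f(\bar q)\ge h_1(H)$. The matrix $D_{\bar q}^{1/2}HS(\bar q)^{-1}$ is a partial isometry, so $\langle V_1,H'\rangle\le\sqrt2\|D_{\bar q}^{1/2}H'\|_*\le\sqrt2\,h_1(H')$ for all $H'$.

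Construct $V_2$ for $h_2$ in the same way, and return $V=\sqrt{a_2}V_1+\sqrt{a_1}V_2$. This matrix has both required properties. Each of the $J$ iterations costs $O(dn^2)$ operations. ∎

### A.6 Proof of Theorem 3

*Proof (Proof of Theorem 3).* We adapt the block construction of Candès and Tao (2010), using two block sizes. Let $s_0=\lceil d/(\mu_0r)\rceil$ and $s_1=\lceil d/(\mu_1n)\rceil\le s_0$. Choose disjoint subsets $I_1,\dots,I_n$ of $[d]$, the first $r$ of size $s_0$ and the rest of size $s_1$. This is possible because their total size is at most $d/\mu_0+d/\mu_1+n\le d$. Let the columns of $X_L=X_R$ be the normalized indicators of these sets. Property 2 holds since $1/s_1\le\mu_1n/d$.

Let $\tau^2=\min\{1/n,s_1/s_0\}$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. For signs $\xi_{r+1},\dots,\xi_n$, define
$$u=\sqrt{1-(n-r)\tau^2}\,e_1+\tau\sum_{l>r}\xi_le_l,\qquad M^*=ue_1^T+\sum_{l=2}^re_le_l^T .$$
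This matrix has $r$ nonzero singular values, all equal to 1. Every row of $X_L\bar U$ and $X_R\bar V$ has squared norm at most $1/s_0\le\mu_0r/d$, so Property 1 holds.

The sign $\xi_l$ affects only the entries in $I_l\times I_1$. Each of these $n-r$ rectangles is missed by $\Omega$, independently, with probability $\pi=(1-p)^{s_0s_1}$. Draw the signs uniformly at random. Given the observations, the signs of the missed rectangles remain independent and uniform. The average success probability of any estimator is therefore at most
$$(1-\pi/2)^{n-r}\le\exp(-\pi n/4).$$
By assumption it is at least $1-\delta\ge\exp(-2\delta)$, so $\pi\le8\delta/n$.

If $p\le1/2$, then $\pi\ge\exp(-2ps_0s_1)$. Since $s_0s_1\le4d^2/(\mu_0\mu_1rn)$ and $n/\delta\ge16$, we conclude that
$$pd^2\ge\frac{\mu_0\mu_1rn}{8}\log\frac n{8\delta}\ge\frac{\mu_0\mu_1rn}{32}\log\frac n\delta ,$$
which proves Theorem 3. ∎
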